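# Strategy-Proof Reallocation of Multiple Facilities on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In facility reallocation, $k$ facilities move along the real line over $T$ stages to serve $n$ agents. The social cost is the total distance from the agents to their nearest facilities, plus the total movement of the facilities. We ask how well this cost can be approximated without payments when agents may misreport their locations.

For two facilities, we give a randomised online mechanism that is strategy-proof in expectation and has competitive ratio $n/2+5$. We prove that no such mechanism has ratio below $n/2$. For every $k$, we give a randomised offline mechanism that is strategy-proof in expectation and has ratio $n/2+(k+1)^2$, with no guarantee on its running time. For $k\ge3$ the lower bound $n/2$ holds even offline.

Every deterministic online strategy-proof mechanism has ratio at least $\sqrt T/6$ when $k,n\ge2$. For one facility, we prove that the median is optimal among deterministic online strategy-proof mechanisms, which settles a conjecture of de Keijzer and Wojtczak for this class.

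## 1 Introduction

Suppose that a town operates $k$ mobile clinics along its main road. Each day the residents announce where they will be, and the town decides where to park the clinics. It wants to limit both the distance that residents walk and the distance that clinics drive. A resident cares only about her own walk, and will announce a false location if that shortens it. A decision rule under which she never gains by doing so is a *strategy-proof mechanism*.

This is the facility reallocation problem of de Keijzer and Wojtczak [9]. For one facility, they showed that following the median agent is strategy-proof and costs $1+O(1/n)$ times the optimum. They conjectured that its ratio is the best possible, and they asked for online and strategy-proof mechanisms for several facilities.

The median ignores the past, so a lie today has no effect tomorrow. With two facilities, repeating a good single-stage mechanism no longer works.

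**Example 1.** Two facilities start at $0$ and $1$. Two agents are at $(0,\varepsilon)$ in odd stages and at $(1,1+\varepsilon)$ in even stages. Leaving the facilities in place costs $\varepsilon$ per stage. Every single-stage mechanism with a finite approximation ratio puts a facility on each agent, and so pays at least $2$ in each stage after the first.

If instead the agents remain at $(0,\varepsilon)$, the optimum is at most $1$, and the second facility must eventually be brought over. An agent may therefore try to summon a facility early, by pretending to need it before she does. ∎

We show that such manipulation can be prevented, and that preventing it costs a factor of about $n/2$. This holds online for two facilities, and offline for every fixed number $k\ge3$. The loss is caused by time and incentives together. With a single stage, strategy-proof mechanisms achieve constant ratios for two and three facilities [1, 10]. With truthful agents, the online problem has ratio $O(k)$ [3].

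**Outline of this paper.** The table gives our bounds on the best ratio of a strategy-proof mechanism for $n\ge2$ agents. Randomised mechanisms are strategy-proof in expectation.

| | Offline, randomised | Online, randomised | Online, deterministic |
|---|---|---|---|
| $k=2$ | between $\Omega(n/\log n)$ and $n/2+5$ | between $n/2$ and $n/2+5$ | at least $\sqrt T/6$ |
| $k\ge3$ | between $n/2$ and $n/2+(k+1)^2$ | at least $n/2$ | at least $\sqrt T/6$ |

Section 3 treats the offline setting, where all reports are known in advance. Section 4 treats the online setting. Our online mechanism for two facilities tosses one coin in total and takes $O(n)$ time per stage. Section 5 proves the deterministic lower bound, and the conjecture of [9] for deterministic online mechanisms. We do not obtain an online upper bound for $k\ge3$.

### 1.1 Related Work

De Keijzer and Wojtczak [9, Theorem 4] proved that the median mechanism for one facility has competitive ratio $(n+3)/(n+1)$ for odd $n$ and $(n+4)/n$ for even $n$.

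Later work on several facilities assumes truthful agents. Fotakis et al. [5] compute the offline optimum in polynomial time. They also give a constant-competitive algorithm for $k=2$, inspired by the Double Coverage algorithm for the $k$-server problem [2]. Coester, Huang and Mitzenmacher [3] give $O(k)$-competitive algorithms for every $k$, including a deterministic one on the line. To our knowledge, no strategy-proof mechanism for $k\ge2$ with a ratio independent of $T$ was known, even offline.

The single-stage strategic problem goes back to Moulin [11], and its approximation version to Procaccia and Tennenholtz [12]. For two facilities, the best ratio of a deterministic anonymous mechanism is $n-2$ [6, 12], and randomisation achieves $4$ [10]. Aziz, Mackenzie and Suzuki [1] achieve $8$ for three facilities; see also Jia [8]. The Equal Cost mechanism of Fotakis and Tzamos [7] has ratio at most $n$ for every $k$.

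Both of our mechanisms use the Equal Cost lottery, together with its idea of making all agents pay the same amount. Our online mechanism also uses the moves of Double Coverage. What is new in them is a choice of lotteries over time that bounds the movement and leaves no profitable lie across stages.

Incentives over time have also been studied for agents who need service once during a time window [13], and for server problems with posted prices [4].

## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$. An *instance* is a tuple $(n,k,T,y^0,x)$. The vector $y^0\in\mathbb R^k$ lists the starting locations of the facilities in non-decreasing order. Agent $i$ has a *path* $x_i=(x_i^1,\dots,x_i^T)\in\mathbb R^T$, and $X^t$ is the set of agent locations at Stage $t$. We write just $x$ for an instance when the other data are fixed.

A *solution* is a sequence $y=(y^1,\dots,y^T)$ of vectors in $\mathbb R^k$. Let $d(z,S)$ be the distance from $z$ to the nearest point of a set or vector $S$. The cost of a path $u$, the movement, and the social cost are
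$$c(u,y)=\sum_{t=1}^T d(u^t,y^t),\qquad \mu(y)=\sum_{t=1}^T\|y^t-y^{t-1}\|_1,\qquad C(y)=\mu(y)+\sum_{i=1}^n c(x_i,y).$$
We write $C^t(y)$ for the part of $C(y)$ incurred at Stage $t$, and $\mathrm{OPT}$ for the minimum of $C$. Sorting each $y^t$ does not increase the cost, so we take optimal solutions to be sorted.

A *mechanism* $A$ maps each instance to a possibly random solution. Costs under $A$ are expected costs.

- $A$ is *online* if the distribution of $(y^1,\dots,y^t)$ does not depend on reports after Stage $t$. It may depend on $T$.
- $A$ is *strategy-proof* if $c(x_i,A(x))\le c(x_i,A(\tilde x))$ whenever $x$ and $\tilde x$ differ only in the path of Agent $i$.
- For given $n$ and $k$, $A$ has *ratio* $\rho\ge1$ if $C(A(x))\le\rho\cdot\mathrm{OPT}$ on every instance.

Some of our lower bounds hold even *with an additive constant*. This means that they apply to the weaker guarantee $\rho\cdot\mathrm{OPT}+\kappa$, where $\kappa$ may depend on $n$, $k$ and $y^0$.

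The first lemma is known as partial group strategy-proofness [10].

**Lemma 1.** *Under a strategy-proof mechanism, agents with a common path $u$ cannot lower their cost by all reporting another path $\tilde u$.*

*Proof.* Change their reports one at a time. Each change is a lie by an agent with path $u$, so it does not lower the cost of $u$. ∎

**Definition 1.** A *frame* $(\ell,a)$ consists of a length $\ell\ge0$ and a vector $a\in\mathbb R^k$ with $a_{j+1}\ge a_j+\ell$ for all $j<k$. It *covers* the points of $U=\bigcup_j[a_j,a_j+\ell]$. Its *heads placement* puts facility $j$ at $a_j$ for odd $j$ and at $a_j+\ell$ for even $j$. Its *tails placement* uses the opposite endpoints.

The next lemma is the property behind Equal Cost [7].

**Lemma 2.** *If a fair coin chooses between the two placements of a frame, then the expected distance from any $z\in\mathbb R$ to the nearest facility is $\ell/2+d(z,U)$.*

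*Proof.* Let $z\in[a_j,a_j+\ell]$. When facility $j$ is at $a_j$, all earlier facilities are at or left of $a_j$, and all later ones are at or right of $a_j+2\ell$. The distance is then $z-a_j$. By symmetry it is $a_j+\ell-z$ in the other placement.

Let $z\notin U$. In one placement, the one or two intervals adjacent to $z$ have their facilities at the endpoints facing $z$. In the other placement they have them at the far endpoints. The two distances are $d(z,U)$ and $d(z,U)+\ell$. ∎

A *frame mechanism* deterministically selects, for each Stage $t$, a frame $(\ell^t,a^t)$ that covers $X^t$. It tosses one fair coin and uses the corresponding placement at every stage. Let $\Lambda(x)=\sum_t\ell^t$.

**Lemma 3.** *Under a frame mechanism, every truthful agent has cost $\Lambda(x)/2$. The mechanism is strategy-proof if, whenever $x$ and $\tilde x$ differ only in the path of Agent $i$,*
$$\Lambda(x)\le\Lambda(\tilde x)+\sum_{t=1}^T d(x_i^t,\tilde U^t),\tag{1}$$
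*where $\tilde U^t$ is the set covered at Stage $t$ on input $\tilde x$.*

*Proof.* By Lemma 2, Agent $i$ pays $\Lambda(x)/2$ if she is truthful, and $\Lambda(\tilde x)/2+\sum_t d(x_i^t,\tilde U^t)$ if she lies. ∎

## 3 The Offline Setting

Example 1 shows that the shortest frames may move too much. We therefore allow movement only in proportion to the total length of the frames, which every agent pays for.

**Definition 2.** Let $\sigma=k^2+k+1$. A *schedule* is a sequence of frames $(\ell^t,a^t)$ such that the frame of Stage $t$ covers $X^t$ and, with $a^0=y^0$,
$$\mu(a)\le\sigma\sum_t\ell^t .$$
Mechanism **Schedule** is the frame mechanism that selects a schedule of minimum total length, breaking ties by any fixed rule.

To construct schedules, we need to separate overlapping intervals.

**Lemma 4.** *Let $\ell,\delta\ge0$, and let $b_1\le\dots\le b_k$ satisfy $b_{j+1}-b_j\ge\ell-\delta$. There is a frame $(\ell,a)$ that covers $\bigcup_j[b_j,b_j+\ell]$ and has $0\le a_j-b_j\le(j-1)\delta$ for all $j$.*

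*Proof.* Set $a_1=b_1$ and $a_j=\max\{b_j,a_{j-1}+\ell\}$. The bound on $a_j-b_j$ follows by induction from $b_{j-1}+\ell\le b_j+\delta$.

We also claim that the first $j$ intervals cover $[b_j,a_j+\ell]$. This is clear if $a_j=b_j$. Otherwise $a_j=a_{j-1}+\ell$, and by induction the first $j-1$ intervals cover $[b_{j-1},a_j]\supseteq[b_j,a_j]$. ∎

We use the following consequence of the triangle inequality. If $a^0=\tilde a^0$ and $|a_j^t-\tilde a_j^t|\le j\delta^t$ for all $j$ and $t$, then
$$\mu(a)\le\mu(\tilde a)+k(k+1)\sum_t\delta^t.\tag{2}$$

**Lemma 5.** *Every instance has a schedule of total length $\mathrm{OPT}$.*

*Proof.* Let $y$ be an optimal solution, and set $\ell^t=C^t(y)$. At Stage $t$, assign each agent to a nearest facility, as follows. An agent in $[y_j^t,y_{j+1}^t]$ goes to facility $j$ or $j+1$. An agent outside $[y_1^t,y_k^t]$ goes to facility $1$ or $k$.

Let $b_j$ be the leftmost point among $y_j^t$ and the agents assigned to $j$. Then $b_j\le y_j^t\le b_{j+1}$. Since $\ell^t$ is at least the total cost of the agents at Stage $t$, the interval $[b_j,b_j+\ell^t]$ contains $y_j^t$ and all agents assigned to $j$.

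Lemma 4 with $\delta=\ell=\ell^t$ gives a frame that covers $X^t$ and has $|a_j^t-y_j^t|\le j\ell^t$. By (2), $\mu(a)\le\mu(y)+k(k+1)\mathrm{OPT}\le\sigma\cdot\mathrm{OPT}$. ∎

The schedules of total length at most $\mathrm{OPT}$ thus form a nonempty compact set, so the mechanism is well defined.

**Theorem 1.** *For all $n$ and $k$, the randomised offline mechanism Schedule is strategy-proof and has ratio $n/2+(k+1)^2$.*

*Proof.* We verify (1). Let $(\tilde\ell^t,\tilde a^t)$ be the schedule selected for $\tilde x$, and let $\delta^t=d(x_i^t,\tilde U^t)$. At Stage $t$, lengthen all intervals by $\delta^t$, either all to the left or all to the right, so that one of them reaches $x_i^t$.

Apply Lemma 4 to the lengthened intervals, with $\ell=\tilde\ell^t+\delta^t$ and $\delta=\delta^t$. The resulting frame covers $\tilde U^t\cup\{x_i^t\}\supseteq X^t$, and $|a_j^t-\tilde a_j^t|\le j\delta^t$. By (2),
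$$\mu(a)\le\sigma\Lambda(\tilde x)+k(k+1)\sum_t\delta^t\le\sigma\sum_t(\tilde\ell^t+\delta^t).$$
These frames therefore form a schedule for $x$, which proves (1).

The agents pay $n\Lambda(x)/2$ in total. With equal probability, facility $j$ follows either $a_j^t$ or $a_j^t+\ell^t$ throughout. The second route is at most $2\Lambda(x)$ longer than the first. The expected movement is thus at most $(\sigma+k)\Lambda(x)=(k+1)^2\Lambda(x)$. Finally, $\Lambda(x)\le\mathrm{OPT}$ by Lemma 5. ∎

We next show that the term $n/2$ cannot be avoided. The following lemma says that a cheap solution must serve two nearby agents from a common facility.

**Lemma 6.** *Let $0<\varepsilon\le1/2$, let $y$ be a solution, and let $J$ be a set of consecutive stages. Mark $k+1$ distinct agent locations $x_i^t$ with $t\in J$. Suppose that any two marked locations either are at distance at least $1/2$, or form a* close pair, *meaning that they belong to the same stage and are at distance $\varepsilon$. Let $D$ be the sum of $d(x_i^t,y^t)$ over the marked locations in close pairs. Then*
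$$D\ge\varepsilon\Big(1-2\sum_{t\in J}C^t(y)\Big).$$

*Proof.* We may assume that the cost during $J$ is below $1/2$. Assign each marked location to a nearest facility at its stage. Two of them are assigned to the same facility. Their distance is at most their two distances to that facility plus its movement during $J$, which is below $1/2$. They are therefore a close pair, and the triangle inequality gives $D\ge\varepsilon$. ∎

**Theorem 2.** *For $k\ge3$ and $n\ge2$, every strategy-proof mechanism has ratio at least $n/2$. This holds for randomised offline mechanisms, and even with an additive constant.*

*Proof.* We let two agents compete for one spare facility. Fix $0<\varepsilon\le1/2$ and positive integers $N,W$, and let $y^0=(0,0,1,\dots,k-2)$. A *base path* $w$ consists of $N$ rounds. In each round it spends $W$ stages at $0$, then $W$ stages at $1$, and then one stage at each of $2,\dots,k-2$.

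For $g,h\in[W]$, all agents in the instance $x(g,h)$ follow $w$, with two exceptions in every round:

- Agent 1 is at $\varepsilon$ in the $g$th of the stages at $0$.
- Agent 2 is at $1+\varepsilon$ in the $h$th of the stages at $1$.

The instance $x(*,h)$ is the same, except that Agent 1 is at $\varepsilon$ in all $W$ stages at $0$. Define $x(g,*)$ analogously.

In each of these instances $\mathrm{OPT}\le N\varepsilon+2$, because the spare facility can be moved permanently to $\varepsilon$ or to $1+\varepsilon$. The mechanism's cost is therefore at most $K=\rho(N\varepsilon+2)+\kappa$.

Let $V_1$, $V_2$ and $P$ denote the expected costs of Agent 1, Agent 2 and the path $w$. In each round, mark the points $0,\varepsilon,1,1+\varepsilon,2,\dots,k-2$, with both close pairs formed by Agents 1 and 2. Lemma 6 shows that, in each instance,
$$V_1+V_2\ge Q:=\varepsilon(N-2K).\tag{3}$$

In $x(g,h)$, Agent 1 could report her path from $x(*,h)$. She would then pay at most $P(*,h)$, plus the expected distances from $\varepsilon$ to the facilities in the $g$th stage of each round. Summed over $g$, these additional terms are at most $V_1(*,h)\le K$. Strategy-proofness, applied in the same way to both agents, gives
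$$\frac1W\sum_gV_1(g,h)\le P(*,h)+\frac KW,\qquad \frac1W\sum_hV_2(g,h)\le P(g,*)+\frac KW.$$
Averaging (3) over $g$ and $h$ now shows that some starred instance has $P\ge Q/2-K/W$. In that instance $n-2$ agents follow $w$, so (3) gives
$$K\ge(n-2)(Q/2-K/W)+Q.$$
Neither $K$ nor $Q$ depends on $W$. Letting $W\to\infty$ gives $(1+n\varepsilon)K\ge nN\varepsilon/2$. Letting $N\to\infty$ gives $(1+n\varepsilon)\rho\ge n/2$, and $\varepsilon$ is arbitrary. ∎

For two facilities, we obtain a slightly weaker offline bound.

**Proposition 1.** *For $k=2$ and $n\ge2$, the ratio of every randomised offline strategy-proof mechanism satisfies $\rho\,(3+\ln(4\rho))\ge(n-1)/2$. Hence $\rho=\Omega(n/\log n)$.*

*Proof.* Let $y^0=(0,1)$ and $\varepsilon=1/(4\rho)$. For $S\subseteq[T]$, place Agent $n$ at $\varepsilon$ in the stages of $S$. All other agent locations are $0$. Then $\mathrm{OPT}\le\min\{|S|\varepsilon,1\}$.

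Let $V_s$ and $P_s$ be the expected costs of Agent $n$ and Agent 1, averaged over all sets $S$ of size $s$. Then $V_T\le\rho$ and $P_s\le\rho\min\{s\varepsilon,1\}/(n-1)$.

An agent with true set $S\setminus\{t\}$ can report $S$. Averaging over $t\in S$ and over $S$ gives $V_{s-1}\le V_s-(V_s-P_s)/s$. For $s\ge2$, this reads
$$\frac{V_{s-1}}{s-1}\le\frac{V_s}{s}+\frac{P_s}{s(s-1)}.$$

When $|S|=1$, the expected social cost is at most $1/4$. So with probability at least $1/2$ the second facility stays to the right of $1/2$, and then Agents $1$ and $n$ together pay at least $\varepsilon$. Summing the inequalities above, we obtain
$$\frac\varepsilon2\le V_1+P_1\le\frac\rho T+\frac{\rho}{n-1}\Big(\varepsilon+\sum_{s\ge2}\frac{\min\{s\varepsilon,1\}}{s(s-1)}\Big)\le\frac\rho T+\frac{\rho\,\varepsilon\,(3+\ln(1/\varepsilon))}{n-1}.$$
The last step splits the sum at $s=\lceil1/\varepsilon\rceil$. Now let $T\to\infty$. ∎

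## 4 The Online Setting

Online, the bound $n/2$ holds already for two facilities. Suppose that one agent steps a distance $\varepsilon$ away from all the others. If she were always served worse than they are at that first stage, she would pretend to step away earlier. The mechanism must therefore sometimes make each of the others pay about $\varepsilon/2$ or more.

**Theorem 3.** *For $k\ge2$ and $n\ge2$, every randomised online strategy-proof mechanism has ratio at least $n/2$, even with an additive constant.*

*Proof.* Fix $0<\varepsilon\le1/2$ and positive integers $N,W$. Let $y^0=(0,1,\dots,k-1)$ and $T=N(W+k-1)$. We construct an instance $x$ with $N$ rounds.

Round $r$ begins with $W$ *waiting stages*. In these, all agents are at $0$, except that Agent $n$ is at $\varepsilon$ in a single Stage $t_r$. The round ends with $k-1$ stages in which all agents visit $1,\dots,k-1$. Leaving the facilities in place shows that $\mathrm{OPT}\le N\varepsilon$.

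Suppose that the rounds before $r$ are fixed. To choose $t_r$, we use auxiliary instances $x(t)$, where $t$ is a waiting stage of round $r$ or the stage just after them. The instance $x(t)$ agrees with the fixed rounds. In all remaining stages up to $T$, Agents $1,\dots,n-1$ are at $0$, while Agent $n$ is at $0$ before Stage $t$ and at $\varepsilon$ from Stage $t$ on.

The optimum of $x(t)$ is at most $N\varepsilon+1$. The expected cost $V(t)$ of Agent $n$ thus lies in $[0,K]$, where $K=\rho(N\varepsilon+1)+\kappa$. Let $g_t(z)$ be the expected distance from $z$ to the nearest facility at Stage $t$ on input $x(t)$.

The instances $x(t)$ and $x(t+1)$ differ only in the location of Agent $n$ at Stage $t$. Strategy-proofness at $x(t+1)$ gives
$$V(t+1)\le V(t)-g_t(\varepsilon)+g_t(0).$$
Summing over the $W$ waiting stages shows that one of them satisfies $g_t(\varepsilon)-g_t(0)\le K/W$. We take it as $t_r$.

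The final instance $x$ agrees with $x(t_r)$ up to Stage $t_r$. Since the mechanism is online, the agents' expected cost in $x$ at Stage $t=t_r$ is
$$(n-1)g_t(0)+g_t(\varepsilon)=\frac n2\big(g_t(0)+g_t(\varepsilon)\big)-\Big(\frac n2-1\Big)\big(g_t(\varepsilon)-g_t(0)\big).$$
Apply Lemma 6 to each round, with marked points $0,\varepsilon,1,\dots,k-1$. Writing $C$ for the mechanism's expected cost on $x$, we get
$$C\ge\frac{n\varepsilon}2(N-2C)-\frac{nNK}W.$$
Together with $C\le\rho N\varepsilon+\kappa$, this gives
$$(1+n\varepsilon)(\rho N\varepsilon+\kappa)\ge\frac{nN\varepsilon}2-\frac{nNK}W.$$
Let $W\to\infty$, then $N\to\infty$, and then $\varepsilon\to0$. ∎

We now match this bound for $k=2$, up to an additive $5$. The mechanism maintains two markers. At each stage it first moves them outwards as needed to enclose all agents. It then moves them inwards at equal speed until every agent has been reached. These are the moves of Double Coverage [2]. The two intervals swept inwards have equal length, so they form a frame.

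**Definition 3.** Mechanism **Sweep** sets $(p^0,q^0)=y^0$ and tosses one fair coin. At Stage $t$ it computes
$$L^t=\min\{p^{t-1},\min X^t\},\qquad R^t=\max\{q^{t-1},\max X^t\},$$
$$\ell^t=\max_{z\in X^t}\min\{z-L^t,\;R^t-z\},\qquad p^t=L^t+\ell^t,\qquad q^t=R^t-\ell^t.$$
It places the facilities at $(L^t,R^t)$ on heads, and at $(p^t,q^t)$ on tails.

We have $\ell^t\le(R^t-L^t)/2$, and $U^t=[L^t,p^t]\cup[q^t,R^t]$ contains $X^t$. Thus Sweep is a frame mechanism. It is online, does not need to know $T$, and takes $O(n)$ time per stage.

**Example 2.** Let $y^0=(0,10)$, and let three agents remain at $0$, $1$ and $3$. The first four frames are
$$[0,3]\cup[7,10],\qquad [0,3]\cup[4,7],\qquad [0,1]\cup[3,4],\qquad [0,1]\cup[2,3].$$
The third agent could attract the right marker faster by reporting a location further to the right. Doing so would also lengthen the frame, and she pays half of its length. ∎

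**Theorem 4.** *For $k=2$ and every $n$, the randomised online mechanism Sweep is strategy-proof and has ratio $n/2+5$.*

The proof rests on a change of coordinates that makes the update monotone. Let $\lambda^t=\ell^1+\dots+\ell^t$, and define the *state*
$$s^t=(\alpha^t,\lambda^t,\beta^t)=(\lambda^t-p^t,\;\lambda^t,\;\lambda^t+q^t).$$
Then $\alpha^t=\lambda^{t-1}-L^t$ and $\beta^t=\lambda^{t-1}+R^t$. Hence $s^t=\Phi_{X^t}(s^{t-1})$, where $\Phi_X(\alpha,\lambda,\beta)=(\alpha',\lambda',\beta')$ is defined on all of $\mathbb R^3$ by
$$\alpha'=\max\{\alpha,\lambda-\min X\},\qquad \beta'=\max\{\beta,\lambda+\max X\},\qquad \lambda'=\max_{z\in X}\min\{\alpha'+z,\;\beta'-z\}.\tag{4}$$

We compare states coordinatewise and write $\mathbf 1=(1,1,1)$. Two properties can be read off from (4):

- If $s\le s'$ and $X\subseteq X'$, then $\Phi_X(s)\le\Phi_{X'}(s')$.
- For every $\delta\in\mathbb R$, we have $\Phi_X(s+\delta\mathbf 1)=\Phi_X(s)+\delta\mathbf 1$.

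The next lemma bounds the effect of a location that an agent conceals.

**Lemma 7.** *In any run of Sweep, for every Stage $t$ and every $z\in\mathbb R$,*
$$\Phi_{X^t\cup\{z\}}(s^{t-1})\le s^t+d(z,U^t)\,\mathbf 1.$$

*Proof.* Let $\delta=d(z,U^t)$, and let $L,R,\ell$ be the values that Definition 3 computes when $z$ is added to $X^t$. Since $U^t\subseteq[L^t,R^t]$, we have $L\ge L^t-\delta$ and $R\le R^t+\delta$. This proves the claim for the first and third coordinates.

It remains to show that $\ell\le\ell^t+\delta$. Each $w\in X^t$ satisfies $\min\{w-L,R-w\}\le\ell^t+\delta$. For $z$ itself, the quantity $\min\{z-L,R-z\}$ is

- zero if $z\notin[L^t,R^t]$,
- at most $\ell^t$ if $z\in U^t$,
- exactly $\ell^t+\delta$ if $p^t<z<q^t$. ∎

The same coordinates allow a comparison with the optimum.

**Lemma 8.** *Let $(u^t,v^t)$ be the facility locations in a sorted solution, and let $K^t$ be its cost up to Stage $t$. Then $s^t\le(K^t-u^t,\;K^t,\;K^t+v^t)$ for all $t$.*

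*Proof.* Equality holds at $t=0$. For the induction step, write $(u,v)=(u^t,v^t)$. Let $\gamma$ be the agents' cost at Stage $t$ in this solution, and let $K=K^t-\gamma$. Since $K-K^{t-1}$ is the solution's movement at Stage $t$, the induction hypothesis gives $s^{t-1}\le(K-u,K,K+v)$.

Put $u'=\min\{u,\min X^t\}$ and $v'=\max\{v,\max X^t\}$. By (4),
$$\alpha^t\le K-u',\qquad\beta^t\le K+v'.$$
Both $u-u'$ and $v'-v$ are at most $\gamma$. This proves the bounds on $\alpha^t$ and $\beta^t$.

Now consider an agent at $z$ whose nearest facility is $u$. We claim that $z-u'\le\gamma$. This is clear if $u'=u$ or $u'=z$. Otherwise a different agent is at $u'<u$, and $z-u'\le|z-u|+(u-u')\le\gamma$. Thus $\alpha^t+z\le K^t$.

Symmetrically, $\beta^t-z\le K^t$ for an agent at $z$ whose nearest facility is $v$. By (4), $\lambda^t\le K^t$. ∎

*Proof of Theorem 4.* Let $x$ and $\tilde x$ differ only in the path of Agent $i$, and put $\Delta^t=\sum_{r\le t}d(x_i^r,\tilde U^r)$. We show by induction that $s^t\le\tilde s^t+\Delta^t\mathbf 1$. The initial states coincide. Since $X^t\subseteq\tilde X^t\cup\{x_i^t\}$, the two properties of $\Phi$ and Lemma 7 give
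$$s^t=\Phi_{X^t}(s^{t-1})\le\Phi_{\tilde X^t\cup\{x_i^t\}}(\tilde s^{t-1})+\Delta^{t-1}\mathbf 1\le\tilde s^t+\Delta^t\mathbf 1.$$
The middle coordinate at $t=T$ is inequality (1). Hence Sweep is strategy-proof.

Apply Lemma 8 to an optimal solution. It gives $\Lambda(x)=\lambda^T\le\mathrm{OPT}$, so the agents pay at most $(n/2)\mathrm{OPT}$.

For either outcome of the coin, the left facility follows a subsequence of the walk $p^0,L^1,p^1,\dots,L^T,p^T$. Since $p^{t-1}-L^t=\alpha^t-\alpha^{t-1}$, this walk has length
$$\alpha^T-\alpha^0+\lambda^T\le2\,\mathrm{OPT}+u^0-u^T.$$
Similarly, the right facility moves at most $2\,\mathrm{OPT}+v^T-v^0$. The sum $(u^0-u^T)+(v^T-v^0)$ is at most the movement of the optimal solution. The total movement is therefore at most $5\,\mathrm{OPT}$. ∎

## 5 Deterministic Mechanisms

Under a deterministic online mechanism, an agent's future path might coincide with that of a facility. A lie then has no future cost, so each stage must deter it separately.

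**Lemma 9.** *Let $A$ be deterministic, online and strategy-proof. Fix the reports before Stage $t$, a set $G$ of agents whose reports so far are identical, and the reports of the other agents at Stage $t$. Let $y^t$ and $\tilde y^t$ be the placements when all agents in $G$ report $z$ and $\tilde z$, respectively. Then $d(z,y^t)\le d(z,\tilde y^t)$.*

*Proof.* Complete the input containing $\tilde z$ by letting everyone report $0$ after Stage $t$, and let $\tilde y$ be the output. Suppose that the true path of the agents in $G$ consists of their earlier reports, followed by $z,\tilde y_1^{t+1},\dots,\tilde y_1^T$. From Stage $t$ on, they pay exactly $d(z,\tilde y^t)$ under these false reports, and at least $d(z,y^t)$ if they are truthful. Their earlier costs are the same in both cases, so Lemma 1 gives the claim. ∎

**Theorem 5.** *For $k\ge2$ and $n\ge2$, every deterministic online strategy-proof mechanism has ratio at least $\sqrt T/6$ on instances with $T$ stages.*

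*Proof.* Suppose that the ratio on these instances is $\rho<\infty$. Let $\varepsilon=1/(16\rho)$ and $y^0=(0,1,\dots,1)$. Split the agents into $G=\{1\}$ and $H=\{2,\dots,n\}$.

Fix a Stage $t$ and $a,b\in[-\varepsilon,\varepsilon]$. Consider the instance in which $G$ is at $a$ and $H$ is at $b$ in Stage $t$, and everyone is at $0$ in all other stages. Moving the first facility to $b$ and back shows that $\mathrm{OPT}\le4\varepsilon$. The mechanism thus pays at most $1/4$, so its first facility is the nearest one to every point of $[-\varepsilon,\varepsilon]$.

Let $f(a,b)$ be the location of that facility at Stage $t$. We have $f(0,0)=0$, because that instance has optimum $0$. By Lemma 9, for all $a,a',b,b'\in[-\varepsilon,\varepsilon]$,
$$|a-f(a,b)|\le|a-f(a',b)|,\qquad|b-f(a,b)|\le|b-f(a,b')|.\tag{5}$$

*Claim: $f(0,\varepsilon)=0$ or $f(-\varepsilon,0)=0$.*

Write $\varphi(a)=f(a,\varepsilon)$ for $a\in[-\varepsilon,0]$. Taking $a'=0$ in (5) gives $f(a,0)\in[2a,0]$. Taking $b'=0$ then gives
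$$\varphi(a)\ge f(a,0)\ge2a.\tag{6}$$
Suppose that $q=\varphi(0)$ is nonzero. Then $q>0$ by (6), and $|\varphi(a)|\ge q$ for all $a$ by (5).

Assume that $\varphi$ takes a negative value $-r$, so that $q\le r\le2\varepsilon$. Let $a'=-r/2+q/4\in[-\varepsilon,0]$. This point is strictly closer to $-r$ than to any point of $[q,\infty)$, so $\varphi(a')$ is negative by (5). By (6), $\varphi(a')\ge-r+q/2$. Repeating this step yields negative values that increase by at least $q/2$ indefinitely, which is impossible.

Hence $f(0,\varepsilon)\ne0$ implies $f(-\varepsilon,\varepsilon)>0$. Symmetrically, $f(-\varepsilon,0)\ne0$ implies $f(-\varepsilon,\varepsilon)<0$. This proves the claim.

One of the two alternatives holds on a set $S$ of at least $T/2$ stages. Suppose it is the first; the second is handled in the same way, with $G$ at $-\varepsilon$. In the instance $x(t)$, let $H$ be at $\varepsilon$ in the stages of $S\cap[t,T]$, and let all other agent locations be $0$. Let $V(t)$ be the cost of a member of $H$.

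For $t\in S$, the mechanism on $x(t)$ keeps the first facility at $0$ in Stage $t$. Lemma 1 then gives $V(t+1)\le V(t)-\varepsilon$. For $t\notin S$, the instances $x(t)$ and $x(t+1)$ coincide. Thus $V(1)\ge\varepsilon T/2$.

The optimum of $x(1)$ is at most $1+\varepsilon\le17/16$. It follows that $34\rho^2\ge T$. ∎

We finally turn to one facility and the conjecture of [9].

**Theorem 6.** *For $k=1$, every deterministic online strategy-proof mechanism has ratio at least $(n+3)/(n+1)$ if $n$ is odd, and at least $(n+4)/n$ if $n$ is even.*

*Proof.* Let $y^0=0$, and suppose first that $n=2m+1$. We use two stages. In Stage 1, place $m$ agents at $0$ and $m+1$ agents at $1$. Let $p$ be the mechanism's placement.

- If $p=0$, place everyone at $1$ in Stage 2. The mechanism pays at least $m+2$, and $\mathrm{OPT}\le m+1$.
- If $p\ne0$, place the $m+1$ agents at $p$ instead. By Lemma 9, the placement is still $p$. Place everyone at $0$ in Stage 2. The mechanism pays at least $(m+2)|p|$, and $\mathrm{OPT}\le(m+1)|p|$.

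In both cases the ratio is at least $(m+2)/(m+1)=(n+3)/(n+1)$.

Now let $n=2m$, and suppose that $\rho<(m+2)/m$. Put $\gamma=m+2-\rho m\in(0,2]$, and let $T$ be large. We show that half of the agents can repeatedly pull the facility away from the other half.

Split the agents into groups $G$ and $H$ of size $m$. Let $u$ be the output when one group is always at $-1$ and the other is always at $1$. Since $|u^t+1|+|u^t-1|\ge2$, some $z\in\{-1,1\}$ has $\sum_{t<T}|u^t-z|\ge T-1$. Name the groups so that $G$ is at $z$, and translate the coordinates so that $z=0$. Then
$$|y^0|=1,\qquad\sum_{t<T}|u^t|\ge T-1.$$
From now on, $G$ always reports $0$.

Let $h$ be a sequence of $t-1$ reports by $H$, and let $y$ be the output when $H$ reports $(h,u^t,\dots,u^T)$. Define
$$p(h)=y^t,\qquad D(h)=\sum_{s=t}^T\big(|u^s|-|u^s-y^s|\big).$$
The group $H$ can obtain the output $u$ by its original constant report. By Lemma 1, reporting $u$ also gives output $u$, so $D(\emptyset)=\sum_s|u^s|$. If $h$ has length $T-1$, then $D(h)\le|u^T|$.

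Let $t<T$, $p=p(h)$ and $b\in\{0,p\}$. Apply Lemma 1 to the true path $(h,b,u^{t+1},\dots,u^T)$ and the false report $(h,u^t,\dots,u^T)$. The lie costs $|b-p|\le|p|$ at Stage $t$, so
$$D(h,b)\ge D(h)-\big(|u^t|-|u^t-p|\big)-|p|\ge D(h)-2|p|.$$

Call a path $b$ of $H$ *admissible* if $b^T=0$ and $b^t\in\{0,p^t\}$ for all $t<T$, where $p^t=p(b^1,\dots,b^{t-1})$. Summing the last inequality along any admissible path gives
$$\sum_{t<T}|p^t|\ge\frac{T-1}2.\tag{7}$$

On an admissible path, Lemma 9 shows that the facility is at $b^t$ whenever $b^t\ne0$. When $b^t=0$, all $n\ge2$ agents are at $0$, so changing the placement to $0$ does not increase the social cost. The mechanism therefore pays at least $\mu(b)+m\|b\|_1$, where $\mu(b)$ is measured from $y^0$. Moving to $0$ and staying there costs $1+m\|b\|_1$. Since $(\rho-1)m=2-\gamma$, every admissible path satisfies
$$\mu(b)\le\rho+(2-\gamma)\|b\|_1.\tag{8}$$

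Now construct $b$ stage by stage. Set $b^t=p^t$ if $1<t<T$, $|p^t|\ge1/4$ and $b^{t-1}=0$. Set $b^t=0$ otherwise. Each nonzero entry lies between two zeros, so $\mu(b)\ge2\|b\|_1$. By (8), $\|b\|_1\le K:=\rho/\gamma$. Hence $b$ has at most $4K$ nonzero entries, and at most $8K+1$ stages $t<T$ have $|p^t|\ge1/4$.

For each $t<T$, the path $(b^1,\dots,b^{t-1},p^t,0,\dots,0)$ is also admissible. Its movement is at least $2|p^t|-1$, and its norm is at most $K+|p^t|$. By (8), $|p^t|\le(1+\rho+2K)/\gamma$. We conclude that
$$\sum_{t<T}|p^t|\le\frac{T-1}4+\frac{(8K+1)(1+\rho+2K)}{\gamma}.$$
The last term does not depend on $T$, so this contradicts (7) for large $T$. ∎

The median mechanism attains both bounds [9, Theorem 4], which gives the following corollary.

**Corollary 1.** *For one facility and every $n$, the median mechanism has the best competitive ratio among deterministic online strategy-proof mechanisms.*

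## 6 Discussion

The best ratio of a randomised strategy-proof mechanism is $n/2+O(1)$ for two facilities online, and for each fixed $k\ge3$ offline. In a single stage, equalising the agents' costs is much worse than the best mechanisms for two or three facilities. Over many stages it is optimal in the cases above, up to the additive term.

Both upper bounds extend to the weighted agents of [9] when the weights $w_i$ are public and at least $1$. The mechanisms are unchanged, and the weighted optimum is at least the unweighted one. Theorems 1 and 4 therefore hold with $n$ replaced by $\sum_iw_i$.

The main open question is whether an online strategy-proof mechanism for $k\ge3$ can have a ratio independent of $T$. It would also be useful to attain the ratio of Theorem 1 in polynomial time, and to close the logarithmic gap for two facilities offline. Finally, Theorems 5 and 6 rely on Lemma 9, and do not address deterministic offline mechanisms.
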